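# Asymptotic Equivalence for Linear Systems with Arbitrary Stationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian noise with known spectral measure $\mu$ is observed at $N$ times through an unknown filter of Hölder smoothness $s>1/2$. We prove that this experiment is asymptotically equivalent, in Le Cam's sense, to a Gaussian shift experiment if and only if the support of $\mu$ has no isolated point. This covers every ergodic Gaussian noise. The shift experiment is a regression with independent errors, whose design is computed by the Levinson–Durbin algorithm. If the prediction error of the noise satisfies $\log\sigma_N^{-2}=o(N^{(2s-1)/(2s+1)})$, the regression can be replaced by a white noise model that does not depend on $\mu$. This threshold is sharp, and every regular noise satisfies it. We also obtain an equivalent form of the controlled AR($p$) model whose noise spectrum has an unknown smooth factor.

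## 1 Introduction

In autoregressive models with colored noise, the color often disappears from the asymptotic results. Consider
$$X_n=\vartheta_1X_{n-1}+\dots+\vartheta_pX_{n-p}+u(n)+\xi_n,\qquad X_n=0\ \text{ for } n\le0, \tag{1}$$
where $u$ is a known input and $\xi$ is a centered stationary Gaussian noise whose spectral density satisfies Szegő's condition
$$\int_{-\pi}^{\pi}|\log f(\lambda)|\,d\lambda<\infty. \tag{2}$$
For $u=0$, Brouste, Cai and Kleptsyna [2] showed that the maximum likelihood estimator has the same limit law as for white noise. Cai [5] took $p=1$ and an input that is constant after whitening. For $0<\vartheta<1$ he obtained the information rate $(1-\vartheta^2)^{-1}+(1-\vartheta)^{-2}$, in which the noise again does not appear.

These results concern one estimator of finitely many parameters. We ask whether the color is irrelevant to every statistical question about a general linear system, whether (2) is the true limit of this phenomenon, and what happens beyond that limit.

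Let a noise with spectral measure $\mu$ pass through an unknown filter with squared gain $e^h$. We denote by $\mathcal E_N(\mu)$ the experiment of observing
$$X_1,\dots,X_N,\quad\text{centered stationary Gaussian with spectral measure } e^{h(\lambda)}\mu(d\lambda). \tag{3}$$
The stationary AR(1) model is the case $h=-\log|1-\vartheta e^{i\lambda}|^2$. Here $h$ ranges over a Hölder ball.

The closest earlier result treats Lebesgue measure $\mu$. In that case Golubev, Nussbaum and Zhou [9], together with Grama and Nussbaum [10], proved that (3) is asymptotically equivalent to the white noise experiment
$$\mathcal G_N:\qquad dY_\lambda=h(\lambda)\,d\lambda+\sqrt{2\pi/N}\,dW_\lambda,\qquad 0\le\lambda\le\pi. \tag{4}$$
Butucea, Meister and Rohde [4] developed a general theory for Gaussian covariance experiments and applied it to locally stationary processes. Both [4] and [9] require covariance matrices whose eigenvalues stay away from zero and infinity. Schmidt-Hieber [16] allows fractional noise, but the unknown function there is the mean.

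We impose no such bounds, and $\mu$ need not have a density. For every ergodic noise, (3) turns out to be equivalent to $N$ independent noisy evaluations of $h$. The noise only determines the points where $h$ is evaluated. We then find the exact decay rate of the prediction error up to which these points are guaranteed to be uniform enough for (4). Condition (2) lies strictly inside that range.

**Remark 1.** As in [2, 5], the measure $\mu$ is known. We do not treat unknown singularities, such as an unknown Hurst exponent, or inputs with feedback.

**Remark 2.** Several tools have earlier sources. Lemma 5.2 is a variant of the localization by a blurred pilot estimator in [4]. The finite-rank comparison in Lemma 5.3 is familiar in the theory of orthogonal polynomials; see [18]. The passage from scale to location adapts the strategy of [10], and the dyadic coupling of [13], to irregular designs. Lemma 5.5 is of Erdős–Turán type [6]. The use of conjugate functions for such bounds goes back to Ganelius [7], and other Wasserstein versions appear in [19].

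Section 2 introduces the notation and the transformation of the data. The main results are stated in Section 3 and illustrated in Section 4. The Appendix contains the proofs.

## 2 Preliminaries and Notations

### 2.1 Stationary Gaussian sequences

We identify $\lambda\in\mathbb R/2\pi\mathbb Z$ with $z=e^{i\lambda}$. Throughout, $\mu$ is an even probability measure with infinite support. We call it *regular* if the density $f$ of its absolutely continuous part, taken with respect to $d\lambda/2\pi$, satisfies (2). A singular part is allowed. We write $\Gamma_N(\nu)$ for the $N\times N$ covariance matrix of a spectral measure $\nu$, and ${}^*$ for transposition.

Let $\xi$ have spectral measure $\mu$. The Levinson–Durbin algorithm gives the innovation
$$\xi_N-\mathbf E(\xi_N\mid\xi_1,\dots,\xi_{N-1})=\sum_{m=1}^Nk(N,m)\xi_m,$$
and its variance $\sigma_N^2=\prod_{n<N}(1-\beta_n^2)$, where the $\beta_n$ are the partial correlations. Put
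$$\Phi(z)=\sum_{m=1}^Nk(N,m)z^{m-1},\qquad\tilde\Phi(z)=z^{N-1}\Phi(1/z).$$
Let $\mathcal P_N\subset L^2(\mu)$ be the space of polynomials of degree less than $N$. We use the following classical facts [17, Chapters 1 and 2].

- $\Phi\perp\mathcal P_{N-1}$ and $\tilde\Phi\perp z\mathcal P_{N-1}$. Both polynomials have norm $\sigma_N$.
- $\inf_N\sigma_N>0$ if and only if $\mu$ is regular.
- $\tilde\Phi$ has no zero in the closed unit disc, $\tilde\Phi(0)=1$, and
$$\int\log|\tilde\Phi|\,\frac{d\lambda}{2\pi}=0,\qquad\int|\tilde\Phi|^{-2}\,\frac{d\lambda}{2\pi}=\sigma_N^{-2}. \tag{5}$$

### 2.2 Model transformation

Define $U$ on $\mathcal P_N$ by
$$U\varphi=z\varphi\quad(\varphi\in\mathcal P_{N-1}),\qquad U\Phi=\tilde\Phi.$$
By the facts above, $U$ is unitary. It preserves real coefficients. It is multiplication by $z$ modulo $z\Phi-\tilde\Phi$, so its eigenvalues are the $N$ zeros of this polynomial. Let
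$$0\le\omega_1\le\dots\le\omega_N\le\pi$$
be the absolute values of their arguments. These points are known as Szegő quadrature nodes [12] or line spectral frequencies [11]. For white noise they are the Fourier frequencies. Let $\bar\omega_j$ be the point of $\operatorname{supp}\mu\cap[0,\pi]$ nearest to $\omega_j$, taking the smaller one in case of a tie.

Choose an orthonormal basis $\psi_1,\dots,\psi_N$ of $\mathcal P_N$ with real coefficients such that $(U+U^{-1})\psi_j=2\cos\omega_j\,\psi_j$. Then $g(U)\psi_j=g(\omega_j)\psi_j$ for every even function $g$.

If $\psi_j=\sum_n\psi_{jn}z^{n-1}$, we replace the data (3) by the statistics $\sum_n\psi_{jn}X_n$. This transformation is invertible, and the new data have law $\mathcal N(0,A(e^h))$, where
$$A(g)_{jk}=\int g\,\psi_j\overline{\psi_k}\,d\mu.$$

### 2.3 Comparison of experiments

Fix $s,M>0$, and let $l$ be the largest integer smaller than $s$. The parameter set $\mathcal H^s(M)$ consists of the even $2\pi$-periodic real functions with
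$$\sum_{i\le l}\|h^{(i)}\|_\infty+[h^{(l)}]_{s-l}\le M,$$
where $[\cdot]_\alpha$ is the Hölder seminorm. For a design $x=(x_1,\dots,x_N)$ and independent standard normal $\varepsilon_j$, define the experiments
$$\mathcal S_N(x):\ Z_j=e^{h(x_j)/2}\varepsilon_j,\qquad\qquad\mathcal R_N(x):\ Y_j=h(x_j)+\sqrt2\,\varepsilon_j.$$

The deficiency of $(P_\theta)$ with respect to $(Q_\theta)$ is $\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{TV}$, where $K$ runs over Markov kernels. Le Cam's distance $\Delta$ is the larger of the two deficiencies [14]. We write $\mathcal A_N\approx\mathcal B_N$ if $\Delta(\mathcal A_N,\mathcal B_N)\to0$. The two sequences then have asymptotically the same attainable risks for all uniformly bounded losses.

Constants $c,C$ depend neither on $N$ nor on the unknown parameter, and all limits are uniform in the parameter. With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm, we use the standard inequalities
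$$\|\mathcal N(a,\Sigma)-\mathcal N(a',\Sigma')\|_{TV}\le C|\Sigma^{-1/2}(a-a')|+C\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{HS}, \tag{6}$$
$$P(B)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(B))}. \tag{7}$$

## 3 Main Results

The first theorem determines which noises lead to a Gaussian shift experiment.

**Theorem 3.1.** *Let $s>1/2$. If the support of $\mu$ has no isolated point, then*
$$\mathcal E_N(\mu)\approx\mathcal S_N(\bar\omega)\approx\mathcal R_N(\bar\omega).$$
*If the support has an isolated point, then $\mathcal E_N(\mu)$ is not asymptotically equivalent to any sequence of Gaussian shift experiments.*

A stationary Gaussian noise is ergodic exactly when $\mu$ has no atoms, so the first assertion covers every ergodic noise. The likelihood of $\mathcal S_N(\bar\omega)$ has the form of Whittle's likelihood, with the $\bar\omega_j$ in place of the Fourier frequencies.

The second theorem says when the noise disappears altogether.

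**Theorem 3.2.** *Let $s>0$ and $L_N\ge1$. Then*
$$\sup\big\{\Delta(\mathcal E_N(\mu),\mathcal G_N):\ \sigma_N^2(\mu)\ge e^{-L_N}\big\}\longrightarrow0$$
*if and only if*
$$L_N=o\big(N^{(2s-1)/(2s+1)}\big). \tag{8}$$
*In particular, $\mathcal E_N(\mu)\approx\mathcal G_N$ for every regular $\mu$ and every $s>1/2$.*

**Remark 3.** Condition (8) cannot hold for $s\le1/2$. Thus $s>1/2$ is necessary for uniformity even over the noises with $\sigma_N^2\ge e^{-1}$.

We now return to the controlled model (1). Let $\mu$ be regular, and let $\xi$ have spectral measure $e^h\mu$ with $h\in\mathcal H^s(M)$ unknown. Let $\vartheta$ range over a compact set $\mathbb K$ on which $a_\vartheta(z)=1-\sum_i\vartheta_iz^i$ has no zero in the closed unit disc.

Write $Sx=(0,x_1,\dots,x_{N-1})$ and $|x|_\mu^2=x^*\Gamma_N(\mu)^{-1}x$. The deterministic input $u$ may depend on $N$. We assume that, for large $N$, it has bounded power and is persistently exciting:
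$$|u|_\mu^2\le C_0N,\qquad\Big|\sum_{i=1}^p\tau_iS^iu\Big|_\mu^2\ge C_0^{-1}N|\tau|^2\quad(\tau\in\mathbb R^p). \tag{9}$$
The first inequality holds on the control space of [5]. Let $R_\vartheta$ be the matrix with columns $S^ia_\vartheta(S)^{-1}u$, $1\le i\le p$, and put
$$J_N(\vartheta,h)=R_\vartheta^*\,\Gamma_N(e^h\mu)^{-1}R_\vartheta.$$

**Theorem 3.3.** *Let $s>1/2$ and assume (9). The experiment of observing $X_1,\dots,X_N$ from (1), with parameter $(\vartheta,h)\in\mathbb K\times\mathcal H^s(M)$, is asymptotically equivalent to that of observing the independent pair*
$$dY_\lambda=\big(h(\lambda)-\log|a_\vartheta(e^{i\lambda})|^2\big)d\lambda+\sqrt{2\pi/N}\,dW_\lambda\quad(0\le\lambda\le\pi),\qquad\tilde\vartheta\sim\mathcal N\big(\vartheta,J_N(\vartheta,h)^{-1}\big).$$

**Remark 4.** For $p=1$ and $h=0$, the mean of the first observation carries information $N/(1-\vartheta^2)$, and that of the second carries $J_N$. These correspond to the two parts of the Fisher information in [5]. Theorem 3.3 shows that the experiment itself splits in this way. When $h$ is unknown and interior to the ball, it can absorb a small change of $\vartheta$ in the drift of $Y$, so $\vartheta$ is identified only through the input.

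## 4 Examples

Theorem 3.2 applies to fractional Gaussian noise with any $H\in(0,1)$, to noninvertible ARMA noises, and to noises with several spectral poles and zeros of power type. It still applies after the addition of any independent stationary Gaussian component, including one with a discrete or singular continuous spectrum.

Theorem 3.1 also applies to band-limited ergodic noises and to spectral measures whose support is a Cantor set. All $N$ design points then lie in the support.

The following family shows that the threshold (8) is attained by a single noise whose spectral density vanishes at only one point.

**Proposition 4.1.** *Let $s>1/2$ and $a>0$, and let $\mu_a$ have density proportional to $\exp(-|\lambda|^{-a})$ on $[-\pi,\pi]$. Then $\mathcal E_N(\mu_a)\approx\mathcal G_N$ if and only if $a<2s$.*

There are thus three regimes. For $a<1$ the noise is regular. For $1\le a<2s$ it is perfectly predictable from its infinite past, and yet it is asymptotically interchangeable with white noise for inference on $h$. For $a\ge2s$ the approximation (4) fails, while that of Theorem 3.1 remains valid.

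## 5 Appendix

### 5.1 Proof of Theorem 3.1

We first prove a statement in which the noise may depend on $N$.

**Proposition 5.1.** *Let $s>1/2$, and let $\mu_N$ be spectral measures with nodes $\omega_j$. Let $E\subset[0,\pi]$ be a closed set containing $\operatorname{supp}\mu_N\cap[0,\pi]$ for all $N$. Suppose that the designs $x_1\le\dots\le x_N$ lie in $E$ and satisfy*
$$\sum_j|x_j-\omega_j|\le\pi, \tag{10}$$
$$\min_{y\in E}\#\{j:|x_j-y|\le\delta\}\to\infty\quad\text{for every }\delta>0. \tag{11}$$
*Then $\mathcal E_N(\mu_N)\approx\mathcal S_N(x)\approx\mathcal R_N(x)$.*

Since $\mathcal H^s(M)\subset\mathcal H^1(M)$ for $s>1$, we assume $1/2<s\le1$ in its proof. The first lemma localizes the parameter without splitting the sample.

**Lemma 5.2.** *Let $\mathcal A_N,\mathcal B_N$ have a common parameter $\theta$, and let $\kappa(\theta)$ take values in a fixed subset $T$ of a normed space. Suppose that either $T$ is totally bounded and $r_N>0$ is constant, or $T$ is a bounded subset of $\mathbb R^p$ and $r_N>0$ is arbitrary. If $\kappa(\theta)$ can be estimated with error $o_{\mathbf P}(r_N)$ in both experiments, then*
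$$\Delta(\mathcal A_N,\mathcal B_N)\le\sup_{t\in T}\Delta(\mathcal A_N^t,\mathcal B_N^t)+o(1),$$
*where the superscript denotes restriction to $\|\kappa(\theta)-t\|\le2r_N$.*

*Proof.* Take a maximal $r_N$-separated set $\{t_i\}\subset T$. Let $w_i(y)$ be probability weights proportional to $(2-\|y-t_i\|/r_N)_+$, defined arbitrarily if all these numbers vanish. The normalizing sum is at least one on $T$. At any point the number of nonzero terms is bounded independently of $N$. Hence
$$\sum_i|w_i(y)-w_i(t)|\le\min\{2,\,C\|y-t\|/r_N\},\qquad t\in T.$$

Let $K_i$ be nearly optimal kernels from $\mathcal A_N^{t_i}$ to $\mathcal B_N^{t_i}$. Given the estimator $\hat\kappa$, apply $K_i$ with probability $w_i(\hat\kappa)$. The resulting law is within $o(1)$ in total variation of $\sum_iw_i(\kappa(\theta))K_iP_\theta$. Only indices with $\|\kappa(\theta)-t_i\|\le2r_N$ occur in this mixture. This bounds one deficiency, and the other is symmetric. ∎

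Put $D(g)=\operatorname{diag}(g(x_j))$ and $\|g\|_E=\sup_E|g|$. The next estimate is uniform in the noise.

**Lemma 5.3.** *If $g$ is real and even with $[g]_s\le M'$, then*
$$\|A(g)-D(g)\|_{HS}^2\le C\|g\|_E^{2-1/s},$$
*where $C$ depends only on $s$ and $M'$.*

*Proof.* Let $y=\|g\|_E$. Truncating $g$ at $\pm y$ changes neither matrix and does not increase $[g]_s$. We may therefore assume $\|g\|_\infty=y$.

If $\varphi\in\mathcal P_{N-k}$, then $U^i\varphi=z^i\varphi$ for $0\le i\le k$. Taking adjoints for the negative powers, we get
$$\langle g_k(U)\varphi,\varphi'\rangle=\langle g_k\varphi,\varphi'\rangle,\qquad\varphi,\varphi'\in\mathcal P_{N-k},$$
for every trigonometric polynomial $g_k$ of degree at most $k$. The form of $A(g_k)-g_k(U)$ thus vanishes on a subspace of codimension at most $k$, and its rank is at most $2k$.

Both $A(g)$ and $g(U)$ are linear in $g$, with operator norm at most $\|g\|_\infty$. So the $(2k+1)$-st singular value of $A(g)-g(U)$ is at most $2e_k$, where $e_k$ is the error of best uniform approximation of $g$ by even trigonometric polynomials of degree at most $k$. By Jackson's theorem, $e_k\le\min\{y,C(k+1)^{-s}\}$. Therefore
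$$\|A(g)-g(U)\|_{HS}^2\le8\sum_{k\ge0}e_k^2\le Cy^{2-1/s}.$$
Finally, by (10),
$$\|g(U)-D(g)\|_{HS}^2=\sum_j|g(\omega_j)-g(x_j)|^2\le(2y)^{2-1/s}[g]_s^{1/s}\,\pi.\qquad∎$$

**Proof of $\mathcal E_N(\mu_N)\approx\mathcal S_N(x)$.** The two laws are $\mathcal N(0,A(e^h))$ and $\mathcal N(0,D(e^h))$. Both covariance matrices have spectrum in $[e^{-M},e^M]$.

In $\mathcal S_N(x)$, the variables $\log Z_j^2-\mathbf E\log\varepsilon_1^2$ equal $h(x_j)$ plus i.i.d. centered errors with moments of all orders. Average them over the $\delta$-neighborhoods of the points of a finite $\delta$-net of $E$, and let $\delta\to0$ slowly. By (11), this gives an estimator with $\|\hat h-h\|_E\to0$ in probability. By Lemma 5.3 the Kullback–Leibler divergence between the two laws is bounded. Hence, by (7), the same estimator is consistent in $\mathcal E_N(\mu_N)$.

By Lemma 5.2 we may now restrict to $\|h-h_0\|_E\le2r$, where $h_0\in\mathcal H^s(M)$ is known and $r<1$ is fixed. Put $A_0=A(e^{h_0})$, $D_0=D(e^{h_0})$ and
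$$Q=D_0^{1/2}\big(D_0^{-1/2}A_0D_0^{-1/2}\big)^{-1/2}D_0^{-1/2}.$$
Then $QA_0Q^*=D_0$ and $\|Q-I\|_{HS}\le C\|A_0-D_0\|_{HS}\le C$. With $g=e^h-e^{h_0}$,
$$QA(e^h)Q^*-D(e^h)=\big(QA(g)Q^*-A(g)\big)+\big(A(g)-D(g)\big).$$
The operator norm of $A(g)$ is at most $Cr$, so the first term has Hilbert–Schmidt norm at most $Cr$. By Lemma 5.3, the second has norm at most $Cr^{1-1/(2s)}$. Since $Q$ is invertible, (6) gives
$$\limsup_N\Delta(\mathcal E_N(\mu_N),\mathcal S_N(x))\le Cr^{1-1/(2s)}.$$
Let $r\to0$. ∎

For the second equivalence we need a coupling. If $n$ is a power of two, let $B$ run over the dyadic blocks of $\{1,\dots,n\}$ with at least two elements, and let $B',B''$ be the halves of $B$. For $v\in\mathbb R^n$, write $\bar v_B$ for the average over $B$ and $\bar v$ for the overall average.

**Lemma 5.4.** *One can couple i.i.d. $\chi^2(1)$ variables $\chi_1,\dots,\chi_n$ with i.i.d. standard normal variables $\zeta_1,\dots,\zeta_n$ so that, for all $v\in\mathbb R^n$,*
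$$\mathbf E\Big(\sum_jv_j(\chi_j-1-\sqrt2\,\zeta_j)\Big)^2\le C\Big(\bar v^2+\sum_B(\bar v_{B'}-\bar v_{B''})^2\Big).$$

*Proof.* Write $m=|B|$. The Haar coefficients
$$\zeta_\circ=n^{-1/2}\sum_j\zeta_j,\qquad\zeta_B=m^{-1/2}\Big(\sum_{B'}\zeta_j-\sum_{B''}\zeta_j\Big)$$
are independent and standard normal. By increasing quantile maps, transform $\zeta_\circ$ into $G\sim\chi^2(n)$, and $\zeta_B$ into $T_B$ with density proportional to $(1-t^2)^{m/4-1}$ on $(-1,1)$. Assign $G$ to the whole index set, and put recursively
$$G_{B'}=G_B(1+T_B)/2,\qquad G_{B''}=G_B(1-T_B)/2.$$
By the beta–gamma decomposition, the variables $\chi_j=G_{\{j\}}$ are i.i.d. $\chi^2(1)$. The sum in the lemma equals
$$\bar v\,(G-n-\sqrt{2n}\,\zeta_\circ)+\frac12\sum_B(\bar v_{B'}-\bar v_{B''})(G_BT_B-\sqrt{2m}\,\zeta_B).$$
When the blocks are ordered by decreasing size, the random factors are martingale differences. It suffices to bound their second moments.

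For the first factor we use Rio's theorem [15]: a sum of $n$ i.i.d. variables with finite fourth moment is at bounded quadratic Wasserstein distance from the normal law with the same mean and variance. The quantile coupling attains this distance.

For the other factors, $G_B\sim\chi^2(m)$ is independent of $\zeta_B$, so $\mathbf E(G_B-m)^2T_B^2=2m\cdot2/(m+2)\le4$. It remains to bound $\mathbf E(mT_B-\sqrt{2m}\,\zeta_B)^2$, and we may assume $m>4$. On the positive half-line, the ratio of the density of $T_B$ to that of $\mathcal N(0,2/(m-4))$ is nonincreasing. The density of $\operatorname{artanh}T_B$ is proportional to $\cosh^{-m/2}$, and its ratio to that of $\mathcal N(0,2/m)$ is increasing there. The resulting stochastic orderings give
$$\tanh\big(\sqrt{2/m}\,|\zeta_B|\big)\le|T_B|\le\sqrt{2/(m-4)}\,|\zeta_B|.$$
As $T_B$ and $\zeta_B$ have the same sign, $|mT_B-\sqrt{2m}\,\zeta_B|\le C(|\zeta_B|+|\zeta_B|^3)$. ∎

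**Proof of $\mathcal S_N(x)\approx\mathcal R_N(x)$.** We convert the observations with odd index first, and then those with even index. In each step the two experiments share half of the data. This half provides the values $h(x_j)$ with i.i.d. centered errors having all moments. The signs of the $Z_j$ carry no information and can be ignored.

*Partition.* Call a dyadic subinterval $I$ of $[0,4)$ light if at most $|I|^{-2s}$ design points lie within distance $|I|$ of $I$. All sufficiently short intervals are light, and $[0,4)$ is not. Let $\mathcal I$ be the family of maximal light intervals that contain design points. By (11), $\max_{\mathcal I}|I|\to0$. The intervals are disjoint, so
$$\sum_{I\in\mathcal I}|I|^\beta\to0\quad\text{for every }\beta>1. \tag{12}$$

*Pilot estimates.* The parent of $I\in\mathcal I$ is not light. So there are more than $(2|I|)^{-2s}$ consecutive design points within distance $6|I|$ of every point of $I$. For large $N$, at least a third of them belong to the shared half. Averaging these observations gives $\hat h_I$ with
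$$\mathbf E\sup_I|h-\hat h_I|^q\le C_q|I|^{sq}\quad\text{for all }q\ge2.$$
Fix $0<\alpha<s$. By Markov's inequality with large $q$ and by (12), with probability tending to one,
$$\sup_I|h-\hat h_I|\le\rho_I:=|I|^\alpha\quad\text{for all }I\in\mathcal I.$$
Condition on the shared half and assume this event. After rescaling or recentering by $\hat h_I$, the other observations in $I$ have parameters $v_j=h(x_j)-\hat h_I$, with $|v_j|\le\rho_I$. Divide them into consecutive groups whose sizes are powers of two not exceeding $\rho_I^{-2}$. This can be done with at most $C|I|^{2\alpha-2s}$ groups.

*One group.* Write $\rho=\rho_I$ and use the coupling of Lemma 5.4. The log-likelihood ratios of the two models with respect to $v=0$ are
$$\ell=\frac12\sum_j\big((1-e^{-v_j})\chi_j-v_j\big),\qquad\ell'=\sum_j\Big(\frac{v_j\zeta_j}{\sqrt2}-\frac{v_j^2}4\Big).$$
Their difference is
$$\ell-\ell'=\frac12\sum_jv_j(\chi_j-1-\sqrt2\,\zeta_j)+\frac12\sum_j(1-e^{-v_j}-v_j)(\chi_j-1)+O\Big(\sum_j|v_j|^3\Big).$$
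The last two terms are $O(\rho)$ in $L^2$. Blocks of equal size span intervals with disjoint interiors, and $2s>1$, so
$$\sum_B(\bar v_{B'}-\bar v_{B''})^2\le C|I|^{2s}\log(1/\rho)\le C\rho^2.$$
Hence $\mathbf E(\ell-\ell')^2\le C\rho^2$. Since $\sum v_j^2\le1$, direct integration gives $\mathbf Ee^{q\ell}+\mathbf Ee^{q\ell'}\le C_q$ for each fixed $q>1$ and large $N$. By Hölder's inequality,
$$\mathbf E(e^{\ell/2}-e^{\ell'/2})^2\le\mathbf E\big[(e^\ell+e^{\ell'})\min\{1,(\ell-\ell')^2\}\big]\le C_q\,\rho^{2(1-1/q)}.$$

*Conclusion.* Couple the groups independently, and let $\Lambda,\Lambda'$ be the full likelihood ratios. Squared Hellinger distance is subadditive for products, so
$$\mathbf E(\sqrt\Lambda-\sqrt{\Lambda'})^2\le C\sum_{I\in\mathcal I}|I|^{2\alpha-2s+2\alpha(1-1/q)}.$$
For $\alpha$ close to $s$ and large $q$, the exponent exceeds one. The sum then tends to zero by (12).

Take as kernel the conditional law of $\zeta$ given $\chi$, which does not depend on $h$. It maps the scale model to the law with density $\mathbf E(\Lambda\mid\zeta)$. The total variation error is at most $\frac12\mathbf E|\Lambda-\Lambda'|$, which tends to zero. The conditional law of $\chi$ given $\zeta$ handles the reverse direction. This completes the proof of Proposition 5.1. ∎

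**End of the proof of Theorem 3.1.** Suppose that the support has no isolated point. We check (10) and (11) for $E=\operatorname{supp}\mu\cap[0,\pi]$ and $x=\bar\omega$.

Each gap of the support contains at most one eigenvalue of $U$. This is known [8], and the proof is short. Let $z_0$ be the midpoint of a gap, and $\varrho$ its chordal distance to the endpoints. If the gap contained two eigenvalues, the span of their eigenvectors would contain a nonzero $\varphi\in\mathcal P_{N-1}$. Then
$$\varrho\|\varphi\|\le\|(z-z_0)\varphi\|=\|(U-z_0)\varphi\|<\varrho\|\varphi\|,$$
which is impossible. The gaps have total length at most $2\pi$, and (10) follows.

The spectral measure of $U$ at the vector $1$ has the same Fourier coefficients as $\mu$ up to order $N-1$, so it converges weakly to $\mu$. Every open arc that meets the support therefore contains an eigenvalue for all large $N$. Since there is no isolated point, such an arc contains arbitrarily many disjoint arcs with the same property. The number of eigenvalues in it thus tends to infinity. Compactness of $E$, together with $|\bar\omega_j-y|\le2|\omega_j-y|$ for $y\in E$, gives (11).

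Now suppose that $\lambda_0$ is isolated in the support. Choose $h_1\in\mathcal H^s(M)$ equal to some $c>0$ at $\pm\lambda_0$ and to zero on the rest of the support. The matrix $A(e^{h_1})-I$ is nonnegative and has rank at most two. Its largest eigenvalue is at most $e^c-1$. Testing on the constant polynomial shows that it is at least $(e^c-1)\mu(\{\pm\lambda_0\})$.

Along a subsequence, the binary experiment with parameters $\{0,h_1\}$ therefore converges to $\{\mathcal N(0,I_2),\mathcal N(0,I_2+\Sigma)\}$ with $\Sigma\ge0$ and $\Sigma\ne0$. The density of the first law with respect to the second is positive, bounded and nonconstant. A limit of binary Gaussian shifts is either trivial, or mutually singular, or has an unbounded lognormal likelihood ratio. Equivalent binary experiments have the same distribution of the likelihood ratio, so equivalence is impossible. ∎

### 5.2 Proof of Theorem 3.2

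Put $t_j=\pi j/N$ and $b=N^{-1/(2s+1)}$. The prediction error controls the distance between the nodes and the grid $t=(t_j)$.

**Lemma 5.5.** *Let $\sigma_N^2\ge e^{-L}$ with $L\ge1$, and put $\epsilon=L/N$. For every $q>1$,*
$$\max_j|\omega_j-t_j|\le C\sqrt\epsilon,\qquad\sum_j|\omega_j-t_j|^q\le C_qN\epsilon^{(q+1)/2},$$
*with constants independent of $\mu$ and $L$.*

*Proof.* By (5) and Jensen's inequality,
$$\int\big|\log|\tilde\Phi|\big|\,\frac{d\lambda}{2\pi}=\int\log^+|\tilde\Phi|^{-2}\,\frac{d\lambda}{2\pi}\le\log(1+\sigma_N^{-2})\le2L.$$
Let $V(\lambda)=\frac2N\operatorname{Im}\log\tilde\Phi(e^{i\lambda})$, where $\log\tilde\Phi(0)=0$. This function is smooth, odd and periodic. Kolmogorov's weak type $(1,1)$ inequality for conjugate functions gives
$$\big|\{\lambda\in[-\pi,\pi]:|V(\lambda)|>y\}\big|\le C\epsilon/y. \tag{13}$$

On the circle, the finite Blaschke product $z\Phi/\tilde\Phi$ equals $e^{iNF(\lambda)}$, where $F(\lambda)=\lambda-V(\lambda)$. Its argument has positive derivative, so $V'<1$. If $V$ attains its maximum $y=\|V\|_\infty>0$ at $\lambda_0$, then $V>y/2$ on $(\lambda_0-y/2,\lambda_0]$. With (13), this yields $\|V\|_\infty\le C\sqrt\epsilon$. Integrating (13) up to this level gives
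$$\int_{-\pi}^\pi|V|^q\,d\lambda\le C_q\epsilon^{(q+1)/2}.$$
A change of variables and the periodicity of $V$ show that
$$\int_{-\pi}^\pi|F^{-1}(y)-y|^q\,dy=\int_{-\pi}^\pi|V|^q(1-V')\,d\lambda=\int_{-\pi}^\pi|V|^q\,d\lambda.$$

The eigenvalues of $U$ are the solutions of $e^{iNF}=1$. Hence $\omega_j=F^{-1}(t_j')$, where $t_j'=2\pi\lfloor j/2\rfloor/N$ is within $\pi/N$ of $t_j$. This proves the first bound.

Since $F^{-1}$ is increasing, we have $|F^{-1}(y)-y|\ge|\omega_j-t_j'|-1/N$ on one of the two intervals of length $1/N$ adjacent to $t_j'$. These intervals have bounded overlap on the circle, so
$$\sum_j|\omega_j-t_j|^q\le C_q\big(N\epsilon^{(q+1)/2}+N^{1-q}\big).$$
The last term is absorbed because $\epsilon\ge1/N$. ∎

**Sufficiency of (8).** Condition (8) forces $s>1/2$, and it says that $\epsilon=L_N/N=o(b^2)$. Take any sequence $\mu_N$ with $\sigma_N^2(\mu_N)\ge e^{-L_N}$. By Lemma 5.5, Proposition 5.1 applies with $E=[0,\pi]$ and $x=\omega$. Thus $\mathcal E_N(\mu_N)\approx\mathcal R_N(\omega)$.

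By the theorem of Brown and Low [3], regression on a uniform grid is asymptotically equivalent to white noise over Hölder balls with $s>1/2$. That is, $\mathcal R_N(t)\approx\mathcal G_N$. It remains to compare $\mathcal R_N(\omega)$ with $\mathcal R_N(t)$.

If $s\le1$, Lemma 5.5 with $q=2s$ gives
$$\sum_j(h(\omega_j)-h(t_j))^2\le CN\epsilon^{s+1/2}=C(\epsilon/b^2)^{s+1/2}\to0,$$
and (6) concludes the argument.

If $s>1$, we move the odd design points first and then the even ones. In each step, the design of the shared half is within $o(b)$ of a grid of mesh $2\pi/N=o(b)$. For $y\in[0,\pi]$, fit a polynomial of degree $l$ by least squares to the shared observations in $[y-b,y+b]$.

After rescaling, the Gram matrix of this fit is uniformly within $o(1)$ of the Gram matrix of the monomials on a subinterval of $[-1,1]$ of length at least one. It is therefore uniformly invertible. As usual for local polynomial fits [20, Section 1.6], the fitted derivative $\hat d(y)$ has bias $O(b^{s-1})$ and variance $O(1/(Nb^3))$. Hence
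$$\sup_y\mathbf E(\hat d(y)-h'(y))^2\le Cb^{2s-2}.$$

Add $\int_{\omega_j}^{t_j}\hat d$ to each observation that is being moved, or subtract it for the reverse direction. Given the shared half, the result has the required Gaussian law except for an error in the mean vector. The expected squared norm of this error is at most
$$Cb^{2s-2}\sum_j|\omega_j-t_j|^2\le Cb^{2s-2}N\epsilon^{3/2}=C(\epsilon/b^2)^{3/2}\to0.$$
Again (6) applies. The sequence $\mu_N$ was arbitrary, so the supremum in the theorem tends to zero. For regular $\mu$ we may take $L_N$ constant. ∎

For the converse we use the trigonometric Remez inequality [1, Section 5.1]. It states that a real trigonometric polynomial of degree $n$, bounded in modulus by one outside a subset of the circle of measure $y\le\pi/2$, is bounded everywhere by $e^{Cny}$.

**Lemma 5.6.** *Let $d\mu=f\,d\lambda/2\pi$, let $0<\delta\le1/2$, and suppose that $f\ge e^{-B}$ for $\delta\le|\lambda|\le\pi$. Put $H=B+\log(2\pi/\delta)+CN\delta$. Then $\|\varphi\|_\infty^2\le e^H\|\varphi\|_{L^2(\mu)}^2$ on $\mathcal P_N$, and*
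$$\log\sigma_N^{-2}\le\frac\delta\pi(H+1)+\int_{|\lambda|\ge\delta}\log\frac1f\,\frac{d\lambda}{2\pi}.$$

*Proof.* If $\|\varphi\|_{L^2(\mu)}=1$, Markov's inequality shows that $|\varphi|^2\le2\pi e^B/\delta$ outside a set of measure $3\delta$. The Remez inequality gives the first claim.

For the second, take $\varphi=\tilde\Phi/\sigma_N$. By (5), $\log\sigma_N^{-2}=\int\log|\varphi|^2\,d\lambda/2\pi$. Bound the integrand by $H$ for $|\lambda|<\delta$, and by $|\varphi|^2f-1+\log(1/f)$ elsewhere. ∎

**Necessity of (8).** Fix a smooth even function $w\ne0$ supported in $(-1,1)$. Take it so small that the periodic extension of
$$h_\eta(\lambda)=\eta^sw(\lambda/\eta) \tag{14}$$
lies in $\mathcal H^s(M)$ for all $0<\eta\le1$. If $\eta\ge cb$, then $N\int h_\eta^2$ is bounded below. So is the total variation distance between the laws in $\mathcal G_N$ with parameters $0$ and $h_\eta$.

Suppose that (8) fails, so that $L_N\ge c_0Nb^2$ along a subsequence. Let $\delta=cb$, and let $\mu_N$ be uniform on $\{\delta\le|\lambda|\le\pi\}$. Lemma 5.6 with $B=0$ gives
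$$\log\sigma_N^{-2}(\mu_N)\le Cc^2Nb^2+o(1).$$
For small $c$ this is eventually at most $L_N$ along the subsequence, since $L_N\ge1$. But the parameters $0$ and $h_\delta$ give the same law in $\mathcal E_N(\mu_N)$. Hence $\Delta(\mathcal E_N(\mu_N),\mathcal G_N)$ does not tend to zero. ∎

### 5.3 Proof of Theorem 3.3

Choose $r_0<1$ such that no $a_\vartheta$ with $\vartheta\in\mathbb K$ vanishes on the disc $|z|\le1/r_0$. We consider functions $F$ that are holomorphic near this disc and have real Taylor coefficients. Write $\|F\|_\circ$ for the maximum modulus on the disc. If $\mathsf m$ is the uniform probability measure on $|w|=r_0$, then
$$F(S)=\int F(1/w)(I-wS)^{-1}\,\mathsf m(dw). \tag{15}$$
The next lemma controls the effect of the zero initial condition.

**Lemma 5.7.** *In the norm $|\cdot|_\mu$, the operators $(I-wS)^{-1}$ with $|w|=r_0$ are uniformly bounded, and $\|F(S)\|\le C\|F\|_\circ$. If $\xi\sim\mathcal N(0,\Gamma_N(e^h\mu))$ and $\|F-1\|_\circ\le1/2$, then the law of $F(S)\xi$ is within $C\|F-1\|_\circ$ of $\mathcal N(0,\Gamma_N(|F|^2e^h\mu))$ in total variation.*

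*Proof.* Identify vectors with the coefficients of polynomials in $\mathcal P_N$. The norm dual to $|\cdot|_\mu$ is then that of $L^2(\mu)$, and $S^*\varphi=(\varphi-\varphi(0))/z$. A direct check gives
$$(I-wS^*)^{-1}\varphi=\frac{z\varphi(z)-w\varphi(w)}{z-w}. \tag{16}$$
Let $P_w$ be harmonic measure on the unit circle, seen from $w$. By subharmonicity, Jensen's inequality and (2),
$$|\varphi(w)|^2\le\exp\Big(-\int\log f\,dP_w\Big)\int|\varphi|^2f\,dP_w\le C\|\varphi\|_{L^2(\mu)}^2.$$
Together with (15) and (16), this proves the norm bounds.

The same formulas show that, on the unit circle,
$$F(S^*)\varphi=F(\bar z)\varphi-\int\big(F(1/w)-1\big)\frac{w\varphi(w)}{z-w}\,\mathsf m(dw).$$
Give the domain and the range the norm of $L^2(e^h\mu)$. The last term is an average of rank-one operators, so its Hilbert–Schmidt norm is at most $C\|F-1\|_\circ$. The two covariance matrices in the lemma are the quadratic forms $\|F(S^*)\varphi\|^2$ and $\|F(\bar z)\varphi\|^2$. The latter is at least $\|\varphi\|^2/4$. Now apply (6). ∎

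**Step 1: a pilot estimator of $\vartheta$.** Write $X=m_\vartheta+\eta$, where $m_\vartheta=a_\vartheta(S)^{-1}u$ and $\eta=a_\vartheta(S)^{-1}\xi$. Let $\hat\vartheta$ minimize $|X-m_{\vartheta'}|_\mu$ over $\vartheta'\in\mathbb K$. We have
$$a_\vartheta(S)a_{\vartheta'}(S)(m_{\vartheta'}-m_\vartheta)=\sum_i(\vartheta_i'-\vartheta_i)S^iu.$$
Using (9) and Lemma 5.7, then the minimizing property, and then (15), we obtain
$$cN|\hat\vartheta-\vartheta|^2\le|m_{\hat\vartheta}-m_\vartheta|_\mu^2\le2\langle m_{\hat\vartheta}-m_\vartheta,\eta\rangle_\mu\le C|\hat\vartheta-\vartheta|\int\big|\langle(I-wS)^{-1}u,\eta\rangle_\mu\big|\,\mathsf m(dw).$$
By Lemma 5.7, $\operatorname{Cov}\eta\le C\Gamma_N(\mu)$, and the last integral has expectation $O(\sqrt N)$. Thus $\hat\vartheta-\vartheta=O_{\mathbf P}(N^{-1/2})$.

The same lemma and (9) give $cN\,I\le J_N\le CN\,I$, so $\tilde\vartheta$ has this rate too. By Lemma 5.2 we may assume that $\tau=\vartheta-\vartheta_0$ satisfies $|\tau|\le2N^{-1/3}$, for an arbitrary known sequence $\vartheta_0\in\mathbb K$. Write $a_0=a_{\vartheta_0}$ and $R_0=R_{\vartheta_0}$.

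**Step 2: linearization.** Observing $X$ is equivalent to observing
$$X'=a_0(S)X-u=R_\vartheta\tau+(a_0/a_\vartheta)(S)\xi.$$
Put $\tilde h=h+\log|a_0/a_\vartheta|^2$. For large $N$ it lies in $\mathcal H^s(M+1)$, and $\|\tilde h-h\|_\infty\to0$. Moreover, $|(R_\vartheta-R_0)\tau|_\mu\le C|\tau|^2\sqrt N\to0$. By Lemma 5.7 and (6), we may therefore assume, at a cost $o(1)$ in total variation, that
$$X'\sim\mathcal N\big(R_0\tau,\Gamma_N(e^{\tilde h}\mu)\big).$$
In the other experiment, adding the known function $\log|a_0|^2$ turns the drift of $Y$ into $\tilde h$.

**Step 3: localization of $h$.** Since $\mu$ is regular, its support is the whole circle. Section 5.1 then provides an estimator $\hat h$ that is consistent in the sup norm for centered stationary data.

Round $\hat\vartheta-\vartheta_0$ to a point $\hat\tau\in N^{-1/2}\mathbb Z^p$. With probability arbitrarily close to one, $\hat\tau$ is among a bounded number of deterministic lattice points $\tau'$ with $|\tau'-\tau|=O(N^{-1/2})$. For each of them, the law of $X'-R_0\tau'$ has bounded Kullback–Leibler divergence from the centered law. By (7) and a union bound, $\hat h(X'-R_0\hat\tau)$ is consistent for $h$.

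Local averages of $dY$ are consistent in the other experiment. By Lemma 5.2, we may restrict to $\|h-h_0\|_\infty\le2r$, with $h_0$ known and $r$ small and fixed.

**Step 4: splitting.** Put
$$\Gamma_0=\Gamma_N(e^{h_0}\mu),\qquad\Sigma=\Gamma_0^{-1/2}\Gamma_N(e^{\tilde h}\mu)\Gamma_0^{-1/2},\qquad J_0=J_N(\vartheta_0,h_0).$$
For large $N$, the operator norm of $\Sigma-I$ is at most $Cr$. Let $\Pi$ be the orthogonal projection onto the range of $\Gamma_0^{-1/2}R_0$, and set
$$\Sigma'=\Pi+(I-\Pi)\Sigma(I-\Pi).$$
The difference $\Sigma-\Sigma'$ has rank at most $2p$ and operator norm at most $Cr$. By (6), replacing the covariance $\Sigma$ of $\Gamma_0^{-1/2}X'$ by $\Sigma'$ costs at most $Cr$.

After this replacement, the components in the ranges of $\Pi$ and $I-\Pi$ are independent. The first is equivalent to an observation from $\mathcal N(\vartheta,J_0^{-1})$. By Lemma 5.7, $J_0^{-1/2}J_N(\vartheta,h)J_0^{-1/2}=I+O(r)+o(1)$. So this law is within $Cr+o(1)$ of the law of $\tilde\vartheta$.

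The second component, completed by an independent $\mathcal N(0,\Pi)$ vector, is equivalent to an observation from $\mathcal N(0,\Sigma')$. This law is within $Cr$ of $\mathcal N(0,\Sigma)$. Up to a known linear map, the latter is the experiment $\mathcal E_N(\mu)$ with parameter $\tilde h$. By Theorem 3.2, it is asymptotically equivalent to white noise with drift $\tilde h$.

The Le Cam distance in Theorem 3.3 is therefore at most $Cr+o(1)$. Let $r\to0$. ∎

### 5.4 Proof of Proposition 4.1

The density is $f=c_a\exp(-|\lambda|^{-a})$ with $c_a\ge1$. Apply Lemma 5.6 with $\delta=N^{-1/(1+a)}$ and $B=\delta^{-a}=N\delta$. Then $H\le CN\delta$, and
$$\log\sigma_N^{-2}\le C\Big(N\delta^2+\int_\delta^\pi\lambda^{-a}\,d\lambda\Big).$$
The right side is $O(1)$ for $a<1$, $O(\log N)$ for $a=1$, and $O(N^{(a-1)/(a+1)})$ for $a>1$. If $a<2s$, Theorem 3.2 gives the equivalence.

If $a\ge2s$, then $\delta\ge b$. Take the function $h_\eta$ from (14) with $\eta=c\delta$. The laws with parameters $0$ and $h_\eta$ stay separated in $\mathcal G_N$. On the other hand, the first claim of Lemma 5.6 gives
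$$\|A(e^{h_\eta})-I\|_{HS}\le C\sqrt N\,e^H\mu_a\big((-\eta,\eta)\big)\le C\sqrt N\exp\big((C-c^{-a})N\delta\big).$$
For small $c$ this tends to zero. By (6), the total variation distance between the two laws in $\mathcal E_N(\mu_a)$ tends to zero, so the equivalence fails. ∎

## References

[1] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[2] A. Brouste, C. Cai and M. Kleptsyna, Asymptotic properties of the MLE for the autoregressive process coefficients under stationary Gaussian noise, *Math. Methods Statist.* 23 (2014).

[3] L. D. Brown and M. G. Low, Asymptotic equivalence of nonparametric regression and white noise, *Ann. Statist.* 24 (1996).

[4] C. Butucea, A. Meister and A. Rohde, Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise, arXiv:2410.05751.

[5] C. Cai, Controlled mean-reverting estimation for the AR(1) model with stationary Gaussian noise, arXiv:1710.09610.

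[6] P. Erdős and P. Turán, On the distribution of roots of polynomials, *Ann. of Math.* 51 (1950).

[7] T. Ganelius, Sequences of analytic functions and their zeros, *Ark. Mat.* 3 (1954).

[8] L. Golinskii, Quadrature formula and zeros of para-orthogonal polynomials on the unit circle, *Acta Math. Hungar.* 96 (2002).

[9] G. K. Golubev, M. Nussbaum and H. H. Zhou, Asymptotic equivalence of spectral density estimation and Gaussian white noise, *Ann. Statist.* 38 (2010).

[10] I. Grama and M. Nussbaum, Asymptotic equivalence for nonparametric generalized linear models, *Probab. Theory Related Fields* 111 (1998).

[11] F. Itakura, Line spectrum representation of linear predictor coefficients of speech signals, *J. Acoust. Soc. Amer.* 57 (1975).

[12] W. B. Jones, O. Njåstad and W. J. Thron, Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle, *Bull. London Math. Soc.* 21 (1989).

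[13] J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I, *Z. Wahrsch. Verw. Gebiete* 32 (1975).

[14] L. Le Cam and G. L. Yang, *Asymptotics in Statistics*, 2nd ed., Springer, 2000.

[15] E. Rio, Upper bounds for minimal distances in the central limit theorem, *Ann. Inst. H. Poincaré Probab. Statist.* 45 (2009).

[16] J. Schmidt-Hieber, Asymptotic equivalence for regression under fractional noise, *Ann. Statist.* 42 (2014).

[17] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, American Mathematical Society, 2005.

[18] B. Simon, Weak convergence of CD kernels and applications, *Duke Math. J.* 146 (2009).

[19] S. Steinerberger, Wasserstein distance, Fourier series and applications, *Monatsh. Math.* 194 (2021).

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
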